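\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Pathwise Sudakov--Fernique Inequality\\ and Peak Errors in Sampling of Gaussian Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be jointly Gaussian processes with equal means and finite suprema, and let the increments of $X$ have variances no larger than those of $Y$. We prove that $\sup X-\sup Y$ has a sub-Gaussian upper tail with parameter $\frac\pi2\sup_t\|X(t)-Y(t)\|_2$, whatever the size of the index set. If the increment variances are equal, both tails are sub-Gaussian and $\pi/2$ can be replaced by the optimal constant $1$.

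We deduce that the peak of a continuous Gaussian signal or field with stationary increments exceeds its largest sample by an amount controlled by a single sampling cell. The bound does not depend on the observation time, allows irregular nodes, and needs no bandlimitedness, differentiability or mixing. We also obtain Fernique's inequality for vector-valued stationary Gaussian processes with leading constant one. For stationary Gaussian signals without spectral atoms at odd multiples of the Nyquist frequency, we give explicit bounds for the peak of the Whittaker--Kotel'nikov--Shannon reconstruction. An example shows that such duration-free bounds fail for strictly sub-Gaussian signals.
\end{abstract}

\section{Introduction}

A signal is often recorded for the sake of its largest value, which decides whether an amplifier clips or a safety threshold is crossed. Only samples are stored, and the peak usually falls between two of them. For nodes $0=t_0<\dots<t_N=T$ with gaps at most $h$, the loss is the \emph{peak error}
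\begin{equation}\label{peak}
P_T:=\sup_{t\in[0,T]}X(t)-\max_{0\le k\le N}X(t_k).
\end{equation}
One wants to know how small $h$ must be to keep $P_T$ below a given tolerance with a given probability.

A natural approach is to approximate the whole trajectory, for instance by the truncated Whittaker--Kotel'nikov--Shannon (WKS) sums
\begin{equation}\label{wks}
X_n(t):=\sum_{k=-n}^n\frac{\sin(\omega t-k\pi)}{\omega t-k\pi}\,X(kh),\qquad h=\frac\pi\omega .
\end{equation}
Kozachenko and Olenko bounded the errors of these sums for bandlimited sub-Gaussian signals in $L_p([0,T])$ and in the uniform norm \cite{KO0}, and for non-bandlimited ones in $L_p([0,T])$ \cite{KO1}. The second paper asks about the uniform metric, irregular nodes and random fields.

A uniform error is a maximum over $N$ sampling cells, and it typically grows like $\sqrt{\ln N}$. The same factor appears in direct estimates of (\ref{peak}). For centered Gaussian processes with $\|X(t)-X(s)\|_2\le|t-s|^H$ and $N$ equal cells in $[0,1]$, Borovkov, Mishura, Novikov and Zhitlukhin \cite{BMNZ} proved $\E P_1=O(N^{-H}\sqrt{\ln N})$ and suggested that the logarithm may be superfluous. Finer results concern particular models: Brownian motion \cite{AGP}, stationary processes with prescribed behaviour of the covariance at zero and at infinity \cite{Pit}, and the discretization of Pickands constants \cite{BJ}. Deterministic peak estimates for oversampled bandlimited signals \cite{WB} are multiplicative, so the loss they allow grows with the peak.

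We show that for continuous centered Gaussian signals with stationary increments the peak error has a bound in which the duration does not appear:
\[
\E P_T\le C\,\E\sup_{t\in[0,h]}X(t),
\]
where $C$ is an absolute constant. There is a corresponding Gaussian tail bound, and an analogue for random fields. Thus one sampling rate recovers the peak on records of every length, even when no fixed rate recovers the trajectory.

The reason is a general property of Gaussian processes, which is the main result of the paper. The Sudakov--Fernique inequality \cite{Sud,Fer,Vit} says that smaller increments give a smaller expected supremum. Its refinements, such as \cite{Cha,GS}, compare the separate laws of the two processes. We take the processes on one probability space, with any jointly Gaussian coupling, and show that the comparison holds for the realizations. The error is of the size of \emph{one} difference $X(t)-Y(t)$, although $\sup_t|X(t)-Y(t)|$ may be arbitrarily larger. Differences of dependent Gaussian maxima were studied in \cite{BFS} from the opposite side, that of anti-concentration.

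Section~\ref{s2} states the comparison theorem. Section~\ref{s3} derives peak error bounds for irregular nodes, random fields and vector-valued signals. Section~\ref{s4} treats WKS sums in the uniform norm. Section~\ref{s5} gives examples, including one which shows that Gaussianity cannot be relaxed to strict sub-Gaussianity. Section~\ref{s6} lists open questions. The theorems are proved in the appendices.

\section{Pathwise comparison of Gaussian suprema}\label{s2}

This section contains the inequality on which the rest of the paper depends. We write $\|\xi\|_2=(\E\xi^2)^{1/2}$. Index sets are countable, which covers separable processes.

\begin{theorem}\label{t1}
Let $X(i),Y(i)$, $i\in I$, be jointly Gaussian, with $\E X(i)=\E Y(i)$ for all $i$ and with $\sup_IX$, $\sup_IY$ finite almost surely. Put
\[
\Delta:=\sup_{i\in I}X(i)-\sup_{i\in I}Y(i),\qquad \sigma:=\sup_{i\in I}\|X(i)-Y(i)\|_2,
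\]
and suppose that $\sigma<\infty$.
\begin{enumerate}
\item If
\begin{equation}\label{SF}
\Var(X(i)-X(j))\le\Var(Y(i)-Y(j)),\qquad i,j\in I,
\end{equation}
then $\E e^{z\Delta}\le\exp(\pi^2z^2\sigma^2/8)$ for all $z\ge0$.
\item If $\Var\sum_iq_iX(i)\le\Var\sum_iq_iY(i)$ for all finitely supported $q$ with $\sum_iq_i=0$, then
\begin{equation}\label{sharp}
\E e^{z\Delta}\le\exp(z^2\sigma^2/2)
\end{equation}
for all $z\ge0$. In particular, if equality holds in {\rm(\ref{SF})} for all $i,j$, then {\rm(\ref{sharp})} holds for all real $z$.
\end{enumerate}
\end{theorem}

So for any jointly Gaussian pair of identically distributed bounded processes,
\begin{equation}\label{tail}
\|\sup X-\sup Y\|_2\le\sup_i\|X(i)-Y(i)\|_2,\qquad \PP\{\Delta>\sigma u\}\le e^{-u^2/2},\quad u>0.
\end{equation}
The constant in (\ref{sharp}) is optimal, since equality holds when $I$ is a single point.

\begin{rem}
Jensen's inequality and $z\to0$ in part 1 give the Sudakov--Fernique inequality $\E\Delta\le0$. Taking for $Y$ an independent copy of $X$ in part 2 gives Gaussian concentration in its symmetrized form, $\E e^{z\Delta}\le\exp(z^2\sup_i\Var X(i))$, with the optimal constant.
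\end{rem}

\begin{rem}
The usual estimates give much less. The union bound controls $\Delta$ at the scale $\sigma\sqrt{2\ln|I|}$, and this scale is correct if (\ref{SF}) is dropped: take $Y=0$ and independent $X(i)$ of variance $\sigma^2$. Concentration of each supremum gives the scale of the standard deviations of $X(i)$ and $Y(i)$, which does not tend to zero with $\sigma$.

One case is classical. If $(X,Y)$ and $(Y,X)$ have the same law, then $X+Y$ and $X-Y$ are independent, and (\ref{sharp}) is Gaussian concentration conditionally on $X+Y$. The samples of a stationary signal and those of its time shift do not have this symmetry in general.
\end{rem}

The proof borrows three ideas. The path from $X$ to $Y$ in part 1 is the continuous expansion used by Alexander \cite{Ale}, and by Bezdek and Connelly \cite{BC} for the Kneser--Poulsen problem. Averaging along a circular arc is due to Maurey and Pisier \cite{Pis}. Obtaining exponential moments from an injective shift of Gaussian measure is familiar from the theory of transformations of Wiener space \cite{UZ}.

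\section{Peak error upper bounds for non-bandlimited processes}\label{s3}

This section applies Theorem~\ref{t1} to a set of nodes and its translates. We say that a process with constant mean has \emph{stationary increments} if $\Var(X(t)-X(s))$ depends only on $t-s$. The first result has explicit constants and also covers some processes whose increments are not stationary.

\begin{theorem}\label{t2}
Let $X(t)$, $t\in\R$, be a centered Gaussian process with continuous paths such that
\begin{equation}\label{mon}
u\mapsto\Var(X(t+u)-X(s+u))\quad\text{is nondecreasing for all }s,t .
\end{equation}
Let $0=t_0<\dots<t_N=T$ have gaps at most $h$, and let $\|X(t+v)-X(t)\|_2\le\rho(v)$ whenever $-h\le t<t+v\le T$. Put $\kappa=1$ if $X$ has stationary increments, and $\kappa=\pi/2$ otherwise. Then
\[
\E P_T\le\kappa\sum_{j=1}^\infty\rho(2^{-j}h)\sqrt{2j\ln2},
\]
and for $0<\delta<1$, with probability at least $1-\delta$,
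\begin{equation}\label{expl}
P_T\le\kappa\sum_{j=1}^\infty\rho(2^{-j}h)\sqrt{2\ln(4^j/\delta)}.
\end{equation}
If $X$ is stationary, the same bounds hold for the peak error of $|X|$.
\end{theorem}

For some continuous stationary processes these series diverge. The next theorem replaces them by the expected supremum over one cell. It holds in any dimension and for families of signals with different spectra.

\begin{theorem}\label{t3}
Let $X_i(t)$, $t\in\R^d$, $i\in I$, be jointly Gaussian fields with continuous paths. Suppose that $\E X_i(t)$ and $\Var(X_i(t)-X_j(t))$ do not depend on $t$, that each $X_i$ has stationary increments, and that $\sup_iX_i(0)<\infty$ almost surely. Put
\[
Q:=[0,h]^d,\qquad w:=\sup_{i\in I}\E\sup_{t\in Q}\big(X_i(t)-X_i(0)\big).
\]
Then for $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{gen}
\sup_{t\in Q}\sup_{i\in I}X_i(t)-\sup_{i\in I}X_i(0)\le C_d\,w\sqrt{1+\ln(1/\delta)}.
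\end{equation}
\end{theorem}

Here and below $C_d$ denotes constants that depend only on $d$. Applying the theorem to $X_a(t)=X(a+t)$ and integrating the tail gives the result announced in the introduction.

\begin{cor}\label{c1}
Let $X$ be a centered Gaussian field on $\R^d$ with continuous paths and stationary increments. For every nonempty finite set of nodes $A\subset\R^d$,
\begin{equation}\label{sub}
\E\sup_{A+Q}X-\E\max_AX\le C_d\,\E\sup_QX ,
\end{equation}
and $\sup_{A+Q}X-\max_AX$ satisfies the bound in {\rm(\ref{gen})} with $w=\E\sup_QX$.
\end{cor}

If $A$ is a single point, the left side of (\ref{sub}) equals $\E\sup_QX$. Hence, for each such field, (\ref{sub}) determines the worst case over all sets of nodes up to the factor $C_d$. By continuity, $\E\sup_QX\to0$ as $h\to0$.

Next take $X_i=f_i(X)$, where $(f_i)$ is a norming sequence of linear functionals.

\begin{cor}\label{c2}
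Let $X(t)$, $t\in\R^d$, be a centered stationary Gaussian field with continuous paths in a separable Banach space. Then
\[
\E\sup_{t\in Q}\|X(t)\|\le\E\|X(0)\|+C_d\sup_{\|f\|\le1}\E\sup_{t\in Q}f(X(t)).
\]
\end{cor}

\begin{rem}
An inequality of this form with an unspecified constant in front of \emph{both} terms is due to Fernique; see \cite[Section 13.4]{LT}, where it is given for Gaussian Fourier series. Peak errors require the coefficient one, because the first term is then the largest sample, which grows with the duration.
\end{rem}

\section{WKS approximation in $C([0,T])$}\label{s4}

This section compares the peak of the WKS reconstruction with that of the signal. Let
\[
X(t)=\int_{\R}e^{it\lambda}\,d\eta(\lambda)
\]
be a real centered stationary Gaussian process with continuous paths and spectral function $F$. Throughout the section, $h=\pi/\omega$, $T=Nh$ for an integer $N\ge1$, and $\|f\|_T=\sup_{[0,T]}|f|$. We assume that $F$ has no atoms at odd multiples of $\omega$, which excludes at most countably many rates.

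Let $[\lambda]\in[-\omega,\omega)$ be the residue of $\lambda$ modulo $2\omega$. The sum (\ref{wks}) is the integral against $d\eta$ of the $n$th Fourier sum of $\lambda\mapsto e^{it[\lambda]}$. These Fourier sums converge boundedly away from the odd multiples of $\omega$. Therefore $X_n(t)$ converges in mean square to the cardinal series
\[
S(t)=\int_\R e^{it[\lambda]}\,d\eta(\lambda).
\]
This is a bandlimited stationary Gaussian process with $S(kh)=X(kh)$, and we take its version with smooth paths. Define nonnegative numbers $b$ and $\theta_n$ by
\[
b^2:=\frac{h^2}{4}\int_\R[\lambda]^2\,dF(\lambda),\qquad
\theta_n^2:=\int_\R\min\Big(1,\frac1{n^2\cos^2(h\lambda/2)}\Big)\,dF(\lambda).
\]
Since $|x|\le\frac\pi2|e^{ix}-1|$ for $|x|\le\pi$, we have $b\le\frac\pi4\|X(h)-X(0)\|_2\le\frac\pi2\|X(0)\|_2$. By dominated convergence, $\theta_n$ decreases to $0$ as $n\to\infty$.

\begin{theorem}\label{t4}
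Under the assumptions of this section, let $0<\delta<1$.
\begin{enumerate}
\item The overshoot $O_T:=\|S\|_T-\max_{0\le k\le N}|X(kh)|$ satisfies $\E O_T\le b$. With probability at least $1-\delta$, $O_T\le b\sqrt{2\ln(2/\delta)}$.
\item If $n\ge2N$, then with probability at least $1-\delta$, $\|S-X_n\|_T\le3\theta_n\sqrt{2\ln(2/\delta)}$.
\end{enumerate}
\end{theorem}

Part 2 is an auxiliary truncation estimate, obtained by summation by parts as in \cite{KO0}. To state the consequences, let $X^\omega(t)=\int_{|\lambda|>\omega}e^{it\lambda}d\eta(\lambda)$ be the out-of-band part of the signal, and put $\sigma_\omega=\|X^\omega(0)\|_2$.

\begin{cor}\label{c3}
Let $n\ge2N$. Let $U$ be either the right side of {\rm(\ref{expl})} with $\kappa=1$, or the right side of {\rm(\ref{gen})} with $d=1$ and $w=\E\sup_{[0,h]}X$. With probability at least $1-3\delta$,
\begin{equation}\label{pk}
-U\le\|X_n\|_T-\|X\|_T\le(b+3\theta_n)\sqrt{2\ln(2/\delta)} .
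\end{equation}
With probability at least $1-2\delta$,
\begin{equation}\label{brown}
\|X-X_n\|_T\le2\|X^\omega\|_T+\Big(\frac\pi2\sigma_\omega+3\theta_n\Big)\sqrt{2\ln(2/\delta)} .
\end{equation}
\end{cor}

\begin{proof}
Both $\|X_n\|_T$ and $\|X\|_T$ are at least $\max_{0\le k\le N}|X(kh)|$. Theorem~\ref{t4} bounds the excess of the first over this maximum. The excess of the second is bounded by Theorem~\ref{t2}, or by Theorem~\ref{t3} applied to the family $\pm X(kh+t)$, $0\le k<N$. This gives (\ref{pk}).

The cardinal series reproduces the in-band part of $X$. So $X-S=X^\omega-S^\omega$, where $S^\omega$ is the cardinal series of $X^\omega$. Apply part 1 of Theorem~\ref{t4} to $X^\omega$ and part 2 to $X$ to get (\ref{brown}).
\end{proof}

\begin{rem}
Brown's aliasing bound \cite{Bro} is $\|X(t)-S(t)\|_2\le2\|X^\omega(t)\|_2$ for each fixed $t$. Inequality (\ref{brown}) carries the same constant $2$ over to trajectories and the uniform norm. Its remainder stays bounded as $T\to\infty$.
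\end{rem}

\section{Applications}\label{s5}

This section turns the bounds into sampling rules and tests their hypotheses. Adapting the terminology of \cite{KO1}, we say that the samples recover the peak with accuracy $\eps$ and reliability $1-\delta$ if $\PP\{P_T>\eps\}\le\delta$.

\begin{example}
Let $\rho(v)=cv^H$, $0<H\le1$, in Theorem~\ref{t2}. The weights $(2^H-1)2^{-jH}$, $j\ge1$, form a probability distribution with mean $(1-2^{-H})^{-1}$. By concavity of the square root, accuracy $\eps$ and reliability $1-\delta$ hold as soon as
\begin{equation}\label{rule}
\frac{\kappa ch^H}{2^H-1}\Big(2\ln\frac1\delta+\frac{2\ln4}{1-2^{-H}}\Big)^{1/2}\le\eps .
\end{equation}
Consider the covariance $e^{-|\tau|}$, a normalized form of the Whittle--Mat\'ern model simulated in \cite{KO1}. Here $c=\sqrt2$ and $H=1/2$, so $P_T\le15\sqrt h$ with reliability $0.99$ for every $T$.

For equal gaps $h$, the uniform error of \emph{any} reconstruction of this signal tends to infinity in probability as $T\to\infty$. Indeed, by the Markov property, the values at the midpoints of the cells are conditionally independent given the samples, with the same positive variance.
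\end{example}

\begin{example}
Theorem~\ref{t2} removes the factor $\sqrt{\ln N}$ from the estimate of \cite{BMNZ} for all processes satisfying (\ref{mon}). Besides processes with stationary increments, these include continuous outputs of filters switched on at time zero,
\[
X(t)=\int_0^\infty K(t-v)\,dW(v),
\]
where $W$ is a Wiener process and $K$ is locally square integrable and vanishes on $(-\infty,0)$. The variance in (\ref{mon}) is then $\int_{-u}^\infty(K(t-v)-K(s-v))^2dv$.

Some assumption beyond the H\"older condition is necessary. Let $X(t)=h^H\xi_k\operatorname{dist}(t/h,\mathbb Z)$ on $[kh,(k+1)h]$, with independent standard normal $\xi_k$. Then $\|X(t)-X(s)\|_2\le|t-s|^H$, while for $t_k=kh$ the peak error has order $h^H\sqrt{\ln N}$.
\end{example}

\begin{example}
Let $X$ be stationary Gaussian with unit variance and flat spectrum on $[-\omega,\omega]$, sampled exactly at the Nyquist rate. Then $S=X$ and $b=\pi/\sqrt{12}$. By Theorem~\ref{t4}, on a record of any length the peak of $|X|$ exceeds the largest absolute sample by less than $0.91$ on average, and by less than $3$ with reliability $0.99$.
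\end{example}

\begin{example}\label{counter}
The results of \cite{KO0,KO1} apply to strictly sub-Gaussian processes \cite{BK}. These are the processes for which every finite linear combination $\xi$ of values satisfies $\E e^{z\xi}\le\exp(C_X^2z^2\E\xi^2/2)$, $z\in\R$. Duration-free peak bounds fail in this class, even for strictly stationary bandlimited signals with a fixed $C_X$.

Let $h=1$, let $T=N\ge3$ be odd, and put $k(t)=\sin(\pi t)/(N\sin(\pi t/N))$. Let $G$ be a centered stationary Gaussian process with covariance $k$, let $\zeta$ be a symmetric random sign, and let $\tau$ be uniform on $[0,N]$, all independent. The process
\[
X(t)=G(t)+\zeta a\,k(t-\tau),\qquad a=40\sqrt{\ln N},
\]
is strictly stationary, has spectrum in $(-\pi,\pi)$, and has variance $1+a^2/N\to1$.

Take $\xi=\sum_jc_jX(s_j)$, normalized so that $\Var\sum_jc_jG(s_j)=1$. The function $f(u)=\sum_jc_jk(s_j-u)$ satisfies $|f|\le1$ by the Cauchy--Schwarz inequality, and $\E f(\tau)^2=1/N$ by Parseval's identity. Hence
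\[
\E e^{z\xi}=e^{z^2/2}\,\E\cosh(zaf(\tau))\le e^{z^2/2}\Big(1+\frac{\cosh(za)-1}{N}\Big).
\]
If $|z|a\ge\frac12\ln N$, the last factor is at most $e^{|z|a}\le e^{3200z^2}$. Otherwise it is at most $1+z^2a^2/(2\sqrt N)\le e^{800z^2}$. Since $\E\xi^2\ge1$, we can take $C_X=81$ for all $N$.

With probability $1/2$ we have $\operatorname{dist}(\tau,\mathbb Z)\ge1/4$. For large $N$ this implies $|k(j-\tau)|\le0.91$ for all integers $j$. Also $\max_j|G(j)|\le2\sqrt{\ln N}$ with probability tending to one, and $|X(\tau)|\ge a-|G(\tau)|$. So the peak error of $|X|$ exceeds $\sqrt{\ln N}$ with probability at least $1/2-o(1)$.
\end{example}

\section{Conclusions}\label{s6}

For jointly Gaussian processes, the Sudakov--Fernique comparison holds for realizations, up to an error of the size of one coordinate difference. For continuous Gaussian signals with stationary increments, this gives sampling rates that recover the peak with prescribed accuracy and reliability on records of any length. Example~\ref{counter} shows that strict sub-Gaussianity is not enough for this conclusion.

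We leave the following questions open.
\begin{itemize}
\item Does (\ref{sharp}) hold under condition (\ref{SF}) alone? Theorem~\ref{t1} places the best constant between $1$ and $\pi/2$.
\item Can one take $C_d=1$ in (\ref{sub})?
\item Are there duration-free peak bounds for special non-Gaussian signals, such as sums of harmonics with independent uniform phases?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{t1}}

Both parts rest on the following lemma.

\begin{lemma}\label{l1}
Let $U_i,V_i$, $i=1,\dots,r$, be jointly Gaussian, with $\E V_i=0$, $\E V_i^2\le v^2$ and
\[
\Cov(U_i-U_j,V_i-V_j)\ge0\qquad\text{for all }i,j.
\]
Let $\iota$ be the smallest index at which $U_i$ is maximal. Then $\E e^{-zV_\iota}\le e^{z^2v^2/2}$ for all $z\ge0$.
\end{lemma}

\begin{proof}
Write $U_i=m_i+\langle g,u_i\rangle$ and $V_i=\langle g,v_i\rangle$, where $g$ has the standard Gaussian law $\gamma$ on a Euclidean space. The cells $\Gamma_i=\{g:\iota(g)=i\}$ partition this space. We claim that their translates $\Gamma_i+zv_i$ are disjoint.

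Suppose that $g+zv_i=g'+zv_j$, where $g\in\Gamma_i$, $g'\in\Gamma_j$ and $i<j$. By the definition of $\iota$,
\[
\langle g,u_i-u_j\rangle\ge m_j-m_i>\langle g',u_i-u_j\rangle .
\]
Therefore
\[
0<\langle g-g',u_i-u_j\rangle=-z\langle v_i-v_j,u_i-u_j\rangle\le0,
\]
a contradiction. It follows that
\[
1\ge\sum_i\gamma(\Gamma_i+zv_i)=\sum_i\int_{\Gamma_i}e^{-z\langle g,v_i\rangle-z^2|v_i|^2/2}\,d\gamma(g)\ge e^{-z^2v^2/2}\,\E e^{-zV_\iota}.\qedhere
\]
\end{proof}

Along finite sets increasing to $I$, the differences of the maxima converge to $\Delta$ almost surely. By Fatou's lemma we may assume that $I$ is finite. We regard $X$ and $Y$ as random vectors and put $D=Y-X$. This vector is centered. Let $z\ge0$.

\medskip\noindent\emph{Part 1.} Let $D'$ be a copy of $D$ independent of $(X,Y)$. For $0\le\alpha\le\pi$ put
\[
Z_\alpha=\frac{X+Y}2-\frac{\cos\alpha}2D+\frac{\sin\alpha}2D',\qquad
\dot Z_\alpha=\frac{dZ_\alpha}{d\alpha}=\frac{\sin\alpha}2D+\frac{\cos\alpha}2D'.
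\]
Then $Z_0=X$ and $Z_\pi=Y$. The coordinates of $\dot Z_\alpha$ are centered and have variances at most $\sigma^2/4$. In the next covariance the two terms containing $\Var(D(i)-D(j))$ cancel, and (\ref{SF}) gives
\[
\Cov\big(Z_\alpha(i)-Z_\alpha(j),\dot Z_\alpha(i)-\dot Z_\alpha(j)\big)
=\frac{\sin\alpha}4\big[\Var(Y(i)-Y(j))-\Var(X(i)-X(j))\big]\ge0 .
\]
Let $\iota_\alpha$ be the smallest index maximizing $Z_\alpha(i)$. The function $\alpha\mapsto\max_iZ_\alpha(i)$ is Lipschitz. At each interior point of differentiability its derivative is $\dot Z_\alpha(\iota_\alpha)$, because that coordinate touches it from below. Hence $\Delta=-\int_0^\pi\dot Z_\alpha(\iota_\alpha)\,d\alpha$. By Jensen's inequality and Lemma~\ref{l1},
\[
\E e^{z\Delta}\le\frac1\pi\int_0^\pi\E e^{-\pi z\dot Z_\alpha(\iota_\alpha)}\,d\alpha\le e^{\pi^2z^2\sigma^2/8}.
\]

\medskip\noindent\emph{Part 2.} We join $X$ to $Y$ by a discrete Brownian bridge and apply Lemma~\ref{l1} once, to the whole path.

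Let $G_1,G_2,\dots$ be independent copies of $D$, independent of $(X,Y)$. Fix $m$, put $\bar G=m^{-1}\sum_{k\le m}G_k$, and define
\[
D_k=\frac Dm+\frac{G_k-\bar G}{\sqrt m},\qquad Z_k=X+\sum_{l<k}D_l+\frac12D_k,\qquad k=1,\dots,m.
\]
Then $\sum_kD_k=D$. Each $D_k$ has the law of $D/\sqrt m$, different $D_k$ are uncorrelated, and $\Cov(X,D_k)=\Cov(X,D)/m$.

Let $q_1,\dots,q_m\in\R^I$ each have coordinate sum zero, and put $q=\sum_kq_k$. If $\Sigma$ is the covariance matrix of $D$, then
\[
\sum_{l<k}\langle q_k,\Sigma q_l\rangle+\frac12\sum_k\langle q_k,\Sigma q_k\rangle=\frac12\langle q,\Sigma q\rangle .
\]
Consequently,
\begin{align}
\Cov\Big(\sum_k\langle q_k,Z_k\rangle,\sum_l\langle q_l,D_l\rangle\Big)
&=\frac1m\Big[\Cov(\langle q,X\rangle,\langle q,D\rangle)+\frac12\Var\langle q,D\rangle\Big]\nonumber\\
&=\frac1{2m}\big[\Var\langle q,Y\rangle-\Var\langle q,X\rangle\big]\ge0 .\label{key}
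\end{align}

Let $\Pi$ be the simplex of probability vectors on $I$, and let $\mathcal H(p)=-\sum_ip_i\ln p_i$. For $\beta>0$,
\[
\Phi(x):=\beta^{-1}\ln\sum_ie^{\beta x_i}=\max_{p\in\Pi}\big(\langle p,x\rangle+\beta^{-1}\mathcal H(p)\big),
\]
and the unique maximizer is $\nabla\Phi(x)$. Take a finite set $\Pi'\subset\Pi$. For $\mathbf p=(p_1,\dots,p_m)\in(\Pi')^m$ put
\[
U_{\mathbf p}=\sum_k\big(\langle p_k,Z_k\rangle+\beta^{-1}\mathcal H(p_k)\big),\qquad V_{\mathbf p}=\sum_k\langle p_k,D_k\rangle .
\]
The covariance hypothesis of Lemma~\ref{l1} is (\ref{key}) with $q_k=p_k-p_k'$. Moreover,
\[
\E V_{\mathbf p}^2=\frac1m\sum_k\|\langle p_k,D\rangle\|_2^2\le\sigma^2 .
\]
If $\mathbf p$ maximizes $U_{\mathbf p}$, then each $p_k$ maximizes its own summand. As $\Pi'$ runs through finer and finer nets of $\Pi$, this $p_k$ converges to $\nabla\Phi(Z_k)$, by compactness of $\Pi$ and uniqueness of the maximizer. Lemma~\ref{l1} and Fatou's lemma now give
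\begin{equation}\label{mid}
\E\exp\Big(-z\sum_{k=1}^m\langle\nabla\Phi(Z_k),D_k\rangle\Big)\le e^{z^2\sigma^2/2}.
\end{equation}

For fixed $\beta$ and $I$ the third derivatives of $\Phi$ are bounded, so
\[
\Phi(Z_k+\tfrac12D_k)-\Phi(Z_k-\tfrac12D_k)=\langle\nabla\Phi(Z_k),D_k\rangle+O(|D_k|^3).
\]
The left sides add up to $\Phi(Y)-\Phi(X)$, and $\E\sum_k|D_k|^3=m^{-1/2}\E|D|^3$. Thus the sum in (\ref{mid}) converges in probability to $\Phi(Y)-\Phi(X)$ as $m\to\infty$. Fatou's lemma along an almost surely convergent subsequence yields
\[
\E e^{z(\Phi(X)-\Phi(Y))}\le e^{z^2\sigma^2/2}.
\]
As $\beta\to\infty$, $\Phi(x)$ converges uniformly to $\max_ix_i$, and (\ref{sharp}) follows.

Finally, if $\sum_iq_i=0$, then $\Var\langle q,X\rangle=-\frac12\sum_{i,j}q_iq_j\Var(X(i)-X(j))$. So equality in (\ref{SF}) implies the hypothesis of part 2 for both $(X,Y)$ and $(Y,X)$, and (\ref{sharp}) holds for all real $z$. Expansion at $z=0$ and Chernoff's bound then give (\ref{tail}). \qed

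\section{Proof of Theorem~\ref{t2}}

Put $M(s)=\max_kX(t_k-s)$ for $0\le s\le h$. Every point of $[0,T]$ has the form $t_k-s$, so $P_T\le\sup_sM(s)-M(0)$. For $s<s'$, condition (\ref{mon}) says that the vectors $(X(t_k-s'))_k$ and $(X(t_k-s))_k$, in this order, satisfy (\ref{SF}). They satisfy it with equality if the increments are stationary. By Theorem~\ref{t1},
\[
\E e^{z(M(s')-M(s))}\le\exp\big(z^2\kappa^2\rho^2(s'-s)/2\big),\qquad z\ge0 .
\]
For $j\ge1$, put $a_j=\kappa\rho(2^{-j}h)$ and let $\xi_j$ be the largest of $0$ and the variables
\[
M\big((2l+1)2^{-j}h\big)-M\big(2l\,2^{-j}h\big),\qquad0\le l<2^{j-1}.
\]
Binary expansion of $s/h$ and continuity give $\sup_sM(s)-M(0)\le\sum_j\xi_j$. Bounding a maximum by a sum, we get $\E e^{z\xi_j}\le2^je^{z^2a_j^2/2}$. Jensen's inequality and Chernoff's bound, optimized in $z$, yield
\[
\E\xi_j\le a_j\sqrt{2j\ln2},\qquad \PP\Big\{\xi_j>a_j\sqrt{2\ln(4^j/\delta)}\Big\}\le2^{-j}\delta .
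\]
Summation over $j$ proves both bounds. If $X$ is stationary, the law of the family $(\pm X(t_k-s))_{k,\pm}$ does not depend on $s$, and the same proof applies to $|X|$. \qed

\section{Proof of Theorem~\ref{t3}}

We may assume that $0<w<\infty$. We may also assume that $I$ is finite, since the left side of (\ref{gen}) is the almost sure limit of its analogues for finite subsets. Let $\mu$ be normalized Lebesgue measure on $Q$, and put
\[
\rho_i(s,t)=\|X_i(s)-X_i(t)\|_2,\qquad B_i(s,\eps)=\{t\in Q:\rho_i(s,t)\le\eps\}.
\]
The metrics $\rho_i$ may be very different, and chaining with $\sup_i\rho_i$ would lose too much. We therefore choose the metric at each step according to the current maximizer. The selection of good points by averaging follows the idea of \cite{GRR}.

\medskip\noindent\emph{Step 1: measures of balls.} This step is a form of Fernique's lower bound for stationary processes \cite{Fer}. We derive it from Talagrand's majorizing measure theorem.

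\begin{lemma}[\cite{Tal}]\label{l2}
There is an absolute constant $K$ with the following property. For every centered Gaussian process $Z$ with continuous paths on a compact interval, there is a probability measure $\nu$ on that interval such that, for all points $v$ of the interval,
\[
\int_0^\infty\Big(\ln\frac1{\nu\{v':\|Z(v)-Z(v')\|_2\le\eps\}}\Big)^{1/2}d\eps\le K\,\E\sup Z .
\]
\end{lemma}

Fix $i$. Since $\E\max(X_i(s),X_i(t))-\E X_i(0)=\rho_i(s,t)/\sqrt{2\pi}$, the $\rho_i$-diameter $r_0(i)$ of $Q$ is at most $\sqrt{2\pi}\,w$. With $e_1,\dots,e_d$ the coordinate vectors, put
\[
m(\eps)=\inf_{s\in Q}\mu(B_i(s,\eps)),\qquad q_l(\eps)=h^{-1}\big|\{v\in[0,h/2]:\rho_i(0,ve_l)\le\eps\}\big| .
\]
For each $s\in Q$ there are signs such that $s+\sum_l\pm v_le_l\in Q$ for all $v_l\in[0,h/2]$. The metric $\rho_i$ is translation invariant, so the triangle inequality gives $m(\eps)\ge\prod_lq_l(\eps/d)$.

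Apply Lemma~\ref{l2} to $Z(v)=X_i(ve_l)-X_i(0)$ on $[0,h/2]$. By Fubini's theorem and translation invariance, the average over $v$ of the $\nu$-measure of the $\eps$-ball around $v$ is at most $4q_l(\eps)$. For at least half of all $v$, this measure is therefore at most $8q_l(\eps)$. Averaging the inequality of the lemma over $v$ gives
\[
\int_0^\infty\Big(\ln_+\frac1{8q_l(\eps)}\Big)^{1/2}d\eps\le2Kw .
\]
Since $m(\eps)=1$ for $\eps\ge r_0(i)$, it follows that
\[
\int_0^\infty\sqrt{\ln(1/m(\eps))}\,d\eps\le d\big(r_0(i)\sqrt{\ln8}+2Kdw\big).
\]
For $k\ge1$ let $r_k(i)=\inf\{\eps>0:m(\eps)\ge e^{-2^k}\}$. If $\eps<r_k(i)$, then $2^k<\ln(1/m(\eps))$. Summing a geometric series under the integral sign, we obtain
\[
\sum_{k\ge0}2^{k/2}r_k(i)\le r_0(i)+4\int_0^\infty\sqrt{\ln(1/m(\eps))}\,d\eps\le C_dw .
\]

Multiply all the fields by one constant so that this last bound $C_dw$ equals $1$. Then $Q$ has $\rho_i$-diameter at most $1$ for every $i$. For $k\ge1$ let $\eps_k(i)$ be the least multiple of $2^{-k}$ strictly greater than $r_k(i)$. It lies in $(0,1]$, and
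\begin{equation}\label{radii}
\mu\big(B_i(s,\eps_k(i))\big)\ge e^{-2^k}\quad(s\in Q),\qquad\sum_{k\ge1}2^{k/2}\eps_k(i)\le4 .
\end{equation}
Partition $I$ into \emph{classes of level $k$} according to the value of $(\eps_1(i),\dots,\eps_k(i))$. There are at most $2^{k(k+1)/2}\le e^{2^k}$ such classes, and each class of level $k+1$ lies in one of level $k$.

\medskip\noindent\emph{Step 2: an event of probability at least $1-\delta$.} Put
\[
u_k=\big(12\cdot2^k+2\ln(1/\delta)\big)^{1/2},\qquad p_k=\tfrac12e^{-2^k}.
\]
Let $J$ be a class of level $k\ge1$, and let $\eps$ be the common value of $\eps_k(i)$ on $J$. Put $J(s,t)=\{i\in J:\rho_i(s,t)\le\eps\}$, which is a nonrandom set. Call the pair $(s,t)$ \emph{bad for $J$ at level $k$} if $J(s,t)\ne\emptyset$ and
\[
\max_{i\in J(s,t)}X_i(s)-\max_{i\in J(s,t)}X_i(t)>\eps u_k .
\]
The vectors $(X_i(s))_i$ and $(X_i(t))_i$ have equal means and equal increment variances. By part 2 of Theorem~\ref{t1}, a given pair is bad with probability at most $e^{-u_k^2/2}=\delta e^{-6\cdot2^k}$.

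By Fubini's theorem and Markov's inequality, the probability that the bad pairs have $\mu\otimes\mu$-measure at least $p_kp_{k+1}=\frac14e^{-3\cdot2^k}$ is at most $4\delta e^{-3\cdot2^k}$. The sum of these probabilities over all classes and levels is at most $4\delta\sum_{k\ge1}e^{-2\cdot2^k}<\delta/2$.

Similarly, put $M(t)=\max_{i\in I}X_i(t)$. All diameters are at most $1$, so $\PP\{M(t)-M(0)>u_0\}\le\delta e^{-6}$ for each $t$. The set of such $t$ has measure at least $p_1$ with probability at most $2\delta e^{-4}<\delta/2$.

Thus, with probability at least $1-\delta$, both of the following hold:
\begin{itemize}
\item[(a)] for every $k\ge1$ and every class of level $k$, the bad pairs have measure less than $p_kp_{k+1}$;
\item[(b)] $\mu\{t:M(t)>M(0)+u_0\}<p_1$.
\end{itemize}

\medskip\noindent\emph{Step 3: descent from the maximum.} Fix an outcome satisfying (a) and (b). Let $M^*=\max_QM$ be attained by the field $X_{i^*}$. Let $J_k$ be the class of level $k$ containing $i^*$, and put $\eps_k=\eps_k(i^*)$. Say that a number $L$ is \emph{reached at level $k$} if
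\[
\mu\Big\{t:\max_{i\in J_k}X_i(t)\ge L\Big\}\ge p_k .
\]
By continuity of $X_{i^*}$, every $L<M^*$ is reached at some level.

We claim that if $L$ is reached at level $k+1$, then $L-\eps_ku_k$ is reached at level $k$. Since $J_{k+1}\subset J_k$, the set where $\max_{i\in J_k}X_i\ge L$ has measure at least $p_{k+1}$. By (a), it contains a point $s$ such that
\[
\mu\{t:(s,t)\text{ is bad for }J_k\text{ at level }k\}<p_k .
\]
Choose $i\in J_k$ with $X_i(s)\ge L$. Then $\eps_k(i)=\eps_k$, so by (\ref{radii}) the ball $B_i(s,\eps_k)$ has measure at least $2p_k$. The points $t$ of this ball for which $(s,t)$ is not bad have measure at least $p_k$. For each of them $i\in J_k(s,t)$, and hence
\[
\max_{j\in J_k}X_j(t)\ge\max_{j\in J_k(s,t)}X_j(t)\ge X_i(s)-\eps_ku_k\ge L-\eps_ku_k .
\]
This proves the claim.

By iteration, $L-\sum_{k\ge1}\eps_ku_k$ is reached at level $1$ for every $L<M^*$. By (b), a number reached at level $1$ is at most $M(0)+u_0$. Since $u_k\le2^{k/2}u_0$, (\ref{radii}) gives
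\[
M^*-M(0)\le u_0+\sum_{k\ge1}\eps_ku_k\le5\sqrt{12+2\ln(1/\delta)} .
\]
Undoing the normalization proves (\ref{gen}). \qed

\section{Proof of Theorem~\ref{t4}}

\emph{Part 1.} If $b=0$, then $S$ is constant and $O_T=0$. Suppose $b>0$, and put $M(s)=\max_{0\le k\le N}|S(kh+s)|$. This is a maximum of finitely many smooth functions, so it is locally Lipschitz and has a right derivative $M'(s)$ everywhere.

The process $S$ is stationary, and $\|S(t+v)-S(t)\|_2\le2bv/h$ for $v>0$. Apply (\ref{sharp}) to $M(s+v)-M(s)$ and let $v\downarrow0$. By Fatou's lemma, $V_s:=\frac h2M'(s)$ satisfies $\E e^{zV_s}\le e^{z^2b^2/2}$ for all real $z$. In particular $\E V_s=0$ and $\E V_s^2\le b^2$, so $\E(V_s)_+=\E(-V_s)_+\le b/2$. Now
\[
O_T\le\sup_{|s|\le h/2}M(s)-M(0)\le\max(O^+,O^-),
\]
where
\[
O^+=\frac2h\int_0^{h/2}(V_s)_+\,ds,\qquad O^-=\frac2h\int_{-h/2}^0(-V_s)_+\,ds .
\]
This gives $\E O_T\le b$.

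Let $\eps=b\sqrt{2\ln(2/\delta)}$, which exceeds $b$. Put $z=\eps/b^2$ and $c=\eps-1/z\ge0$. By convexity and the inequality $y_+\le e^{y-1}$,
\[
\PP\{O^+>\eps\}\le z\,\E(O^+-c)_+\le\frac2h\int_0^{h/2}z\,\E(V_s-c)_+\,ds\le\frac2h\int_0^{h/2}\E e^{z(V_s-\eps)}\,ds\le\frac\delta2 .
\]
The same bound holds for $O^-$, which proves part 1.

\medskip\noindent\emph{Part 2.} For $x=t/h\in[0,N]$ we have $S(t)-X_n(t)=\sin(\pi x)R(x)$, where
\[
R(x)=\frac1\pi\sum_{|k|>n}\frac{(-1)^kX(kh)}{x-k}=\int_\R r(x,\lambda)\,d\eta(\lambda),\qquad
r(x,\lambda)=\frac1\pi\sum_{|k|>n}\frac{e^{ik\alpha}}{x-k}.
\]
Here $\alpha=h\lambda+\pi$ and the sums are symmetric. The termwise derivative of the series for $R$ converges absolutely and uniformly on $[0,N]$, almost surely. Therefore
\begin{equation}\label{R}
\|S-X_n\|_T\le|R(0)|+\int_0^N|R'(x)|\,dx .
\end{equation}

Put $c=|\cos(h\lambda/2)|=|\sin(\alpha/2)|$. For $a_k$ decreasing to zero, summation by parts gives $|\sum_{k>n}a_ke^{\pm ik\alpha}|\le a_{n+1}/c$. The sum $\sum_{k\ge1}\sin(k\alpha)/k$ is at most $\pi/2$ in absolute value, and its partial sums are at most $\operatorname{Si}(\pi)<1.86$ in absolute value; the latter classical bound is also used in \cite{KO1}. Hence
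\[
|r(0,\lambda)|=\frac2\pi\Big|\sum_{k>n}\frac{\sin k\alpha}k\Big|\le2.2\min\Big(1,\frac1{nc}\Big).
\]
For $0\le x\le n/2$, termwise estimation and summation by parts give
\[
|\partial_xr(x,\lambda)|\le\frac1\pi\min\Big(\frac3n,\frac5{n^2c}\Big)\le\frac{1.6}n\min\Big(1,\frac1{nc}\Big).
\]
Thus $\|R(0)\|_2\le2.2\,\theta_n$ and $\|R'(x)\|_2\le0.8\,\theta_n/N$.

So the right side of (\ref{R}) equals $3\theta_nW$, where $W$ is an average, with nonrandom weights, of absolute values of centered Gaussian variables of variance at most one. By Jensen's inequality, $\E e^{zW}\le2e^{z^2/2}$ for $z\ge0$. Chernoff's bound completes the proof. \qed

\end{document}
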